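\documentclass[12pt,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,dsfont}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\bbD}{{\mathbb D}}
\newcommand{\tr}{{\mathsf T}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}

\begin{document}

\title{An elementary proof of existence and uniqueness for Schr\"odinger bridges with incomplete marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\bf Abstract.} Pathan and Pavon characterized the most likely flow over a network when the initial and final distributions are observed at some of the nodes only. We give a short, self-contained proof of their theorem. When their algorithm is started at the indicator function of the unobserved final nodes, it is monotone, and a one-line mass balance shows that its limit does not vanish. This proves existence without a projective metric, a fixed point theorem, a compactness argument or differentiation. Optimality and uniqueness follow from the nonnegativity of relative entropy. As a by-product, the algorithm converges geometrically from every starting point.
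\end{abstract}

\maketitle

\section{Introduction}

Schr\"odinger bridges describe the most likely way in which mass has moved between two observed distributions, see e.g.\ \cite{GP}. On a network, sensors are often available at a few nodes only, and these may differ at departure and at arrival. Is the most likely flow still obtained by rescaling the prior at its two ends? Pathan and Pavon \cite[Theorem 1]{PP} answer that it is, and that the scaling factors are the essentially unique solution of a modified Schr\"odinger system. Related problems with partial observations are studied in \cite{EG,MMKK}.

The argument in \cite{PP} adapts that of \cite{GP}, which rests on Birkhoff's contraction theorem for the Hilbert metric. Its contraction lemma, however, does not hold as stated, see Section \ref{examples}. Another route is to merge the unobserved nodes at each end into one node and to apply Sinkhorn's matrix scaling theorem \cite{S}. This only relocates the work, since Sinkhorn's theorem for positive square matrices is the special case of one unobserved node at each end. The short proofs of Sinkhorn's theorem, surveyed in \cite[Section 3]{I}, use the theorems of Brouwer or Birkhoff, or else they are variational. In the latter case one introduces a functional, controls it at the boundary or at infinity, extracts a minimizer by compactness and differentiates. The same steps are needed to treat the present problem directly by convex optimization, in the spirit of \cite{Letac,C}.

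We show that none of this is necessary. The algorithm of \cite{PP}, left unchanged but suitably started, produces a decreasing sequence of nonnegative vectors. Such a sequence converges, and the single inequality (\ref{balance}) below shows that its limit is not zero. This is the whole existence proof. It requires no merging of nodes and no separate treatment of nodes where the observed mass is zero.

The use of monotonicity goes back to Fortet \cite{F}, see the account in \cite{Leo}. Fortet forces his iteration to be monotone by truncating it above and below. He then has to prove that the limit is positive and, by a mass identity, that the truncation is inactive. The argument closest to ours is that of Galichon, Kominers and Weber \cite[Theorem 1]{GKW}, who start an alternating scaling at an extreme point, as we do. Their bounds on the iterates come from extra terms in the equations, representing unmatched agents on both sides, and their theorem leaves aside the balanced case, which is ours. Fixing one coordinate is a familiar device for balanced systems in economics \cite{BLP,CCGW}. Our contribution is the observation that the unobserved nodes supply both the extreme starting point and the bound. The entropy identity used for optimality and uniqueness is classical \cite{C}, and we derive it in full.

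Section \ref{background} states the problem, and Section \ref{main} contains the proof. Section \ref{examples} presents two small examples. The rate of convergence, which the proof does not use, is obtained in Appendix \ref{rate}.

\section{Background on bridges with incomplete marginals}\label{background}

Let $\cX=\{1,\ldots,n\}$. Products of vectors and inequalities between them are entrywise, and $\langle f,g\rangle=\sum_i f(i)g(i)$. The relative entropy of two probability distributions is $\bbD(q\|p)=\sum q\log(q/p)$, where terms with $q=0$ are omitted. It is $+\infty$ if $q>0=p$ at some point. The inequality $\log t\le t-1$, strict for $t\neq1$, gives
\begin{equation}\label{gibbs}
\bbD(q\|p)\ge 0,\quad\text{with equality if and only if } q=p.
\end{equation}

The prior joint law of the positions at times $0$ and $N$ is $p_{0N}(i,j)=p_0(i)\pi_{ij}$, where $\pi_{ij}=p(0,i;N,j)$ are the transition probabilities. We write $\Pi=(\pi_{ij})$. The observations are nonnegative vectors $\rho_0$ and $\rho_N$ on proper subsets $\cX_0$ and $\cX_N$ of $\cX$, with
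\begin{equation}\label{masses}
\alpha=\sum_{i\in\cX_0}\rho_0(i)\in(0,1),\qquad \beta=\sum_{j\in\cX_N}\rho_N(j)\in(0,1).
\end{equation}
The Incomplete Marginal Schr\"odinger Bridge Problem of \cite{PP} is the following.

\begin{problem}\label{IMSBP}{\em Minimize $\bbD(q\|p_{0N})$ over the probability distributions $q$ on $\cX\times\cX$ such that
\[
\sum_j q(i,j)=\rho_0(i),\quad i\in\cX_0,\qquad\qquad \sum_i q(i,j)=\rho_N(j),\quad j\in\cX_N.
\]}
\end{problem}

We call such distributions {\em feasible}. In \cite[Subsection IIA]{PP}, the prior $p_{0N}$ is taken to be everywhere positive. Of $p_0$ we only require that
\begin{equation}\label{prior}
\sum_{i\notin\cX_0}p_0(i)>0,\qquad p_0(i)>0\ \text{ whenever } i\in\cX_0 \text{ and }\rho_0(i)>0.
\end{equation}
If this fails, every feasible distribution has infinite relative entropy.

\section{Existence and uniqueness with partial information}\label{main}

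\subsection{The Schr\"odinger system}

We seek nonnegative vectors $\varphi_0,\varphi_N,\hat\varphi_0,\hat\varphi_N$ on $\cX$ such that
\begin{align}
&\varphi_0=\Pi\varphi_N, &&\hat\varphi_N=\Pi^\tr\hat\varphi_0,\label{S1}\\
&\varphi_0\hat\varphi_0=\rho_0\ \text{ on }\cX_0, &&\varphi_N\hat\varphi_N=\rho_N\ \text{ on }\cX_N,\label{S2}\\
&\langle\varphi_0,\hat\varphi_0\rangle=1,\label{S3}\\
&\hat\varphi_0=c_0\,p_0\ \text{ on }\cX_0^c, &&\varphi_N=c_N\ \text{ on }\cX_N^c,\label{S4}
\end{align}
for some constants $c_0,c_N>0$. In \cite[Subsection IIIB]{PP}, condition (\ref{S4}) is built into the definition of the vectors, with the scale fixed by $c_N=1$, and is not repeated in the theorem. We display it because uniqueness and optimality are false without it, see Section \ref{examples}.

\subsection{A monotone iterative algorithm}

For a vector $f$ with positive entries, define as in \cite{PP}
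\[
\cD_0(f)(i)=\begin{cases}\dfrac{\rho_0(i)}{f(i)}, & i\in\cX_0,\\[3mm]
\dfrac{(1-\alpha)\,p_0(i)}{\sum_{l\notin\cX_0}p_0(l)f(l)}, & i\notin\cX_0,\end{cases}
\qquad
\cD_N(f)(j)=\begin{cases}\dfrac{\rho_N(j)}{f(j)}, & j\in\cX_N,\\[3mm] 1, & j\notin\cX_N.\end{cases}
\]
Both maps are continuous and order reversing, and their values are nonnegative nonzero vectors. Moreover, $\langle\cD_0(f),f\rangle=\alpha+(1-\alpha)=1$. If all $\pi_{ij}>0$, then $\Pi$ and $\Pi^\tr$ send nonnegative nonzero vectors to positive ones. Hence the iteration
\begin{equation}\label{iteration}
u^k=\cD_0(\Pi v^k),\qquad v^{k+1}=\cD_N(\Pi^\tr u^k),\qquad k=0,1,\ldots
\end{equation}
is well defined for every nonnegative $v^0\neq0$.

\begin{lemma}\label{monotone}
Let all $\pi_{ij}>0$ and let $v^0=\mathds{1}_{\cX_N^c}$. Then $u^k$ and $v^k$ converge to nonnegative nonzero vectors $u$ and $v$ satisfying $u=\cD_0(\Pi v)$ and $v=\cD_N(\Pi^\tr u)$.
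\end{lemma}

\noindent{\bf Proof} We have $v^0\le v^1$, because $v^0=0$ on $\cX_N$ and $v^0=v^1=1$ elsewhere. As the two maps reverse order, $v^k\le v^{k+1}$ implies $u^k\ge u^{k+1}$, which implies $v^{k+1}\le v^{k+2}$. Thus $v^k$ increases, and $u^k$ decreases to a limit $u\ge0$. Now
\begin{equation}\label{balance}
1=\langle u^k,\Pi v^k\rangle\le\langle\Pi^\tr u^k,v^{k+1}\rangle=\beta+\sum_{j\notin\cX_N}(\Pi^\tr u^k)(j).
\end{equation}
Since $\beta<1$, this excludes $u=0$. So $\Pi^\tr u$ is positive, and by continuity $v^k\to v:=\cD_N(\Pi^\tr u)$. Then $\Pi v$ is positive as well, and $u=\cD_0(\Pi v)$. {\bf Q.E.D.}

\medskip
We can now prove \cite[Theorem 1]{PP}.

\begin{thm}\label{theorem}
Assume (\ref{masses}), (\ref{prior}) and $\pi_{ij}>0$ for all $i,j\in\cX$. Then the system (\ref{S1})--(\ref{S4}) has a nonnegative solution. It is unique up to the replacement of $(\varphi_0,\varphi_N,\hat\varphi_0,\hat\varphi_N)$ by $(c\varphi_0,c\varphi_N,\hat\varphi_0/c,\hat\varphi_N/c)$ with $c>0$. Moreover,
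\begin{equation}\label{optimal}
q^*(i,j)=\hat\varphi_0(i)\,\pi_{ij}\,\varphi_N(j)
\end{equation}
is the unique solution of Problem \ref{IMSBP}.
\end{thm}

\noindent{\bf Proof} {\em Existence.} With $u,v$ from Lemma \ref{monotone}, set $\hat\varphi_0=u$, $\varphi_N=v$, and define the other two vectors by (\ref{S1}). The equations $\hat\varphi_0=\cD_0(\varphi_0)$ and $\varphi_N=\cD_N(\hat\varphi_N)$ give (\ref{S2})--(\ref{S4}).

{\em Optimality.} Take any nonnegative solution. The marginals of $q^*$ are $\varphi_0\hat\varphi_0$ and $\varphi_N\hat\varphi_N$, so $q^*$ is feasible. By (\ref{prior}) and (\ref{S4}), its first marginal vanishes wherever $p_0$ does, so $\bbD(q^*\|p_{0N})<\infty$. Let $q$ be any feasible distribution with $\bbD(q\|p_{0N})<\infty$. If $q(i,j)>0$, then $p_0(i)>0$, and $\hat\varphi_0(i),\varphi_N(j)>0$ by (\ref{S2}) and (\ref{S4}). Omitting terms of zero weight, we get
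\begin{align*}
\bbD(q\|p_{0N})-\bbD(q\|q^*)&=\sum_{i,j}q(i,j)\left[\log\frac{\hat\varphi_0(i)}{p_0(i)}+\log\varphi_N(j)\right]\\
&=\sum_{i\in\cX_0}\rho_0(i)\log\frac{\hat\varphi_0(i)}{p_0(i)}+(1-\alpha)\log c_0\\
&\quad+\sum_{j\in\cX_N}\rho_N(j)\log\varphi_N(j)+(1-\beta)\log c_N.
\end{align*}
The last expression does not depend on $q$. Evaluating the left-hand side at $q=q^*$ gives
\[
\bbD(q\|p_{0N})=\bbD(q\|q^*)+\bbD(q^*\|p_{0N}).
\]
By (\ref{gibbs}), $q^*$ is the unique minimizer.

{\em Uniqueness.} All solutions therefore give the same $q^*$, and hence the same rank-one matrix $\hat\varphi_0(i)\varphi_N(j)=q^*(i,j)/\pi_{ij}$. This matrix determines its two nonnegative factors up to reciprocal positive constants, and (\ref{S1}) determines the other two vectors. {\bf Q.E.D.}

\section{Two examples}\label{examples}

\subsection{Two nodes}

Let $n=2$, $\cX_0=\cX_N=\{1\}$, $\alpha=\beta=1/2$, and
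\[
p_0=\left(\tfrac12,\tfrac12\right),\qquad \Pi=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
Then $v^k=(s_k,1)$ with $s_{k+1}=(2s_k+1)(s_k+2)/(4s_k+5)$. The sequence $0,\,2/5,\,36/55,\ldots$ increases to $1$, in agreement with Lemma \ref{monotone}.

According to \cite[Lemma 1]{PP}, the map $\cC:u^k\mapsto u^{k+1}$ contracts the Hilbert metric. Here, however,
\[
\cC\left(\tfrac12,\tfrac12\right)=\left(\tfrac12,\tfrac12\right),\qquad \cC(1,1)=\left(\tfrac34,\tfrac35\right).
\]
The two arguments are proportional, so their Hilbert distance is zero, whereas the two images are at positive distance. The cause is that $\cD_N$ is frozen at $1$ on $\cX_N^c$, and so does not map rays to rays. The proof of Lemma \ref{monotone} takes advantage of this same feature.

\subsection{Three nodes}

Let $n=3$, $\cX_0=\cX_N=\{1\}$ and $\alpha=\beta=p_0(i)=\pi_{ij}=1/3$. For every $s\in(0,2/3)$, the vectors
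\[
\varphi_0=\varphi_N=(1,1,1),\qquad \hat\varphi_0=\left(\tfrac13,s,\tfrac23-s\right),\qquad \hat\varphi_N=\left(\tfrac13,\tfrac13,\tfrac13\right)
\]
satisfy (\ref{S1})--(\ref{S3}). Only $s=1/3$ yields the optimal distribution, which is the prior itself. Thus (\ref{S4}) must be regarded as part of the system.

\section{Conclusion}

The theorem of Pathan and Pavon follows from two facts: a decreasing sequence of nonnegative numbers converges, and relative entropy is nonnegative. The unobserved final nodes make the argument work. They provide a starting point below the next iterate, and the mass $1-\beta$ reserved for them keeps the limit away from zero. Taking $\cX_0=\cX_N=\{1,\ldots,n-1\}$, one obtains the same short proof for the classical Schr\"odinger system with positive marginals, that is, for Sinkhorn's theorem.

\appendix

\section{Rate of convergence}\label{rate}

Lemma 1 of \cite{PP} was also meant to give geometric convergence of the algorithm from an arbitrary starting point. We recover this conclusion by an estimate akin to the outside-good contraction of \cite{BLP}. Let $v$ be as in Lemma \ref{monotone}, and set
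\[
\kappa=\max_i\frac{\sum_{j\in\cX_N}\pi_{ij}v(j)}{\sum_{j\in\cX}\pi_{ij}v(j)}.
\]
Since $v=1$ on the nonempty set $\cX_N^c$, we have $\kappa<1$.

\begin{prop}
Under the assumptions of Theorem \ref{theorem}, for every nonnegative $v^0\ne0$ there is $C<\infty$ such that the iterates (\ref{iteration}) satisfy $|v^k-v|\le C\kappa^{k-1}v$ for all $k\ge1$.
\end{prop}

\noindent{\bf Proof} The vectors $v^1$ and $v$ vanish at the same nodes, namely the zeros of $\rho_N$. Hence $|v^1-v|\le Cv$ for some $C$. Suppose that $k\ge1$ and $|v^k-v|\le tv$. Since $v^k=v$ on $\cX_N^c$,
\[
(1-\kappa t)\,\Pi v\le\Pi v^k\le(1+\kappa t)\,\Pi v.
\]
For $j\in\cX_N$, the function $f\mapsto\rho_N(j)/(\Pi^\tr\cD_0(f))(j)$ on positive vectors is order preserving and homogeneous of degree one. It takes the value $v^{k+1}(j)$ at $\Pi v^k$ and the value $v(j)$ at $\Pi v$. Therefore
\[
(1-\kappa t)\,v(j)\le v^{k+1}(j)\le(1+\kappa t)\,v(j),
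\]
the lower bound being trivial when $\kappa t\ge1$. On $\cX_N^c$ we have $v^{k+1}=v$. Thus $|v^{k+1}-v|\le\kappa t\,v$, and the claim follows by induction. {\bf Q.E.D.}

\end{document}
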